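# Minimax Estimation of Time-Varying Coefficients Under Arbitrary Within-Subject Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $\beta(t_0)$ in the longitudinal model $Y_{ij}=X_{ij}^T\beta(t_{ij})+\epsilon_i(t_{ij})$. The errors are independent of the covariates and have mean zero and bounded variance, but are otherwise arbitrary within each subject. The covariates have known second moments and satisfy a fourth moment condition that all Gaussian processes obey. The function $\beta$ ranges over a bounded, convex, symmetric class. For every schedule of visits, we show that the minimax mean squared error is within constant factors of an explicit quantity $\rho$, to which each subject contributes through a weighted nuclear norm. For equicontinuous classes and nondegenerate designs in which the visits of different subjects fill the time interval, the minimax risk is asymptotically between $0.8\rho$ and $\rho$.

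We then find the minimax rate for a Hölder coefficient under independent random visit times, with arbitrary numbers of measurements per subject. For this the covariate must not be collinear with the others, and its covariance must be comparable to a stationary one with nonincreasing spectral density $s$. If such a covariate has no white noise component, a bounded number of increasingly densely observed subjects permits uniformly consistent estimation exactly when $\int s^{1/2}=\infty$. When all coefficients have the same smoothness and all time-varying covariates have comparable spectra, the rates faster than the classical one are attained by a local polynomial estimate that needs only the order of the spectrum.

*Key words and phrases:* Varying-coefficient models; Longitudinal data; Minimax risk; Least favorable covariance; Nuclear norm; Rates of convergence.

## 1 Introduction

In a longitudinal study, subject $i=1,\dots,n$ is seen at times $t_{i1},\dots,t_{in_i}\in[0,1]$, and each visit yields an outcome $Y_{ij}$ and a covariate $X_{ij}\in R^{k+1}$. Hoover, Rice, Wu and Yang (1996) proposed the model

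$$Y_{ij}=X_{ij}^T\beta(t_{ij})+\epsilon_i(t_{ij}),\tag{1.1}$$

where the error processes are independent of the covariates and no structure is placed on their correlation. Their Theorem 1 expands the mean squared error of a kernel estimate with bandwidth $h$. With $N=\sum_i n_i$, the expansion has a squared bias, a variance of order $(Nh)^{-1}$, and a correlation term of order $N^{-2}(\sum_i n_i^2-N)$. When nearby errors are positively correlated, the estimate is consistent only if $\max_i n_i/N\to0$, and its risk is never of smaller order than $1/n$.

Later work refined this result in several ways. Wu, Chiang and Hoover (1998) obtained limiting distributions, and Chen and Yao (2017) treated sparse and dense data together. For bounded $n_i$, Wang (2003) and Chen, Fan and Jin (2008) used the correlation to reduce the variance, and the latter obtained linear minimax efficiency. For a mean function of smoothness $\alpha$ and $n_i=m$, Cai and Yuan (2011) found the minimax integrated risk $n^{-1}+(nm)^{-2\alpha/(2\alpha+1)}$. Zhang and Wang (2016, 2018) studied weighting schemes for unequal $n_i$, and Gupta and Sriperumbudur (2026) gave upper and lower bounds in that case. The term $1/n$ can be avoided for a time-varying covariate if the errors have structure. Law and Ritov (2021) did so by differencing, for errors that are a Lipschitz random effect plus independent noise. We know of no result that determines the best possible risk in (1.1) with general time-varying covariates and unstructured errors.

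This paper gives such a result for covariates that satisfy a fourth moment condition and have known second moments. Theorem 1 bounds the minimax risk from both sides, in finite samples and for every schedule of visits. Under the mild conditions of Corollary 1, the two bounds differ asymptotically by a factor of at most 1.25, whatever the $n_i$.

Theorem 2 evaluates the rate for random visit times and covariates comparable to stationary processes. It shows that the floor $1/n$ is not a general feature of the model. Suppose that a Gaussian covariate has the local roughness of fractional Brownian motion with index $H$. Once a subject is densely observed, the information from $m$ measurements grows like $m^{1-2H}$ if $H<1/2$, grows like $\log^2m$ if $H=1/2$, and stays bounded if $H>1/2$. Theorem 3 gives an explicit estimate that attains the faster rates when all time-varying covariates are equally rough and only that roughness is known.

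Several of our tools have earlier sources.

- The reduction to a hardest one-dimensional subproblem follows Donoho (1994).
- The duality in Lemma 1 is that of factorization norms; see Lee, Shraibman and Špalek (2008) and Nikolov and Tang (2023).
- Least favorable noise spectra are classical in robust filtering (Kassam and Poor, 1985) and robust regression (Samarov, 1987).
- Cocci and Plagborg-Møller (2021) optimized nonrandom weights against worst-case correlations.
- Zhang, Ding, Zhou and Wang (2024) showed that random regressors can protect least squares inference from unknown error correlation.

Section 2 defines the estimates and Section 3 works out three examples. The risk bounds are stated in Section 4 and discussed in Section 5. Section 6 contains the proofs.

## 2 Estimation by Linear Smoothing

### 2.1 Preliminary

The target is $\theta(\beta)=a^T\beta(t_0)$, for given $a\in R^{k+1}$ and $t_0\in[0,1]$. We suppose that $\beta$ lies in a class $\mathcal F$ and that the error variances are at most $\sigma^2$. For now the visit times are fixed and the covariates are random. For $g:[0,1]\to R^{k+1}$, put

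$$u_i(g)=\big(X_{i1}^Tg(t_{i1}),\dots,X_{in_i}^Tg(t_{in_i})\big)^T,\qquad K_i(g)=E\,u_i(g)u_i(g)^T .$$

The outcome vector of subject $i$ is then $Y_i=u_i(\beta)+\epsilon_i$.

Let $\|\cdot\|_*$ be the nuclear norm, that is, the sum of the singular values. For a nonnegative definite matrix $K$, define

$$\Phi(K)=\max_{\mu}\big\|\operatorname{diag}(\mu)^{1/2}K^{1/2}\big\|_*^2,\tag{2.1}$$

where $\mu$ ranges over probability vectors. An empty matrix has $\Phi=0$. The central quantities of the paper are

$$I(g)=\sigma^{-2}\sum_{i=1}^n\Phi\big(K_i(g)\big),\qquad \rho=\sup_{g\in\mathcal F}\frac{\theta(g)^2}{1+I(g)} .\tag{2.2}$$

By Lemma 1, $I(g)$ is the least Fisher information in the direction $g$ that Gaussian errors with variances at most $\sigma^2$ can leave.

Let $\mathcal C$ be the set of nonnegative definite matrices, of the relevant size, whose diagonal entries are at most one. For a random weight vector $w$, put

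$$V(w)=\max_{C\in\mathcal C}E\,w^TCw .$$

If $\epsilon_i$ is independent of $w$, then $E(w^T\epsilon_i)^2\le\sigma^2V(w)$. The maximum stands outside the expectation because the errors do not depend on the covariates.

### 2.2 Minimax Weights

Stack all the covariate values of subject $i$ in a vector $x_i$, and consider weights $w_i=A_ix_i\in R^{n_i}$ with nonrandom matrices $A_i$. Write $\bar w_i(g)=E\,w_i^Tu_i(g)$. Choose the $A_i$ to minimize the convex criterion

$$\operatorname{Bias}(w)^2+\sigma^2\sum_iV(w_i),\qquad \operatorname{Bias}(w)=\sup_{g\in\mathcal F}\Big|\theta(g)-\sum_i\bar w_i(g)\Big| .\tag{2.3}$$

Only the second moments of the covariates enter (2.3).

The simplest estimate is $\sum_iw_i^TY_i$. Part of its variance comes from the covariates, and sample splitting (Schick, 1986) reduces that part. Divide the subjects into two groups. For all subjects $i$ in one group, let $\tilde\beta_i$ be a common pilot estimate computed from the other group, and set

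$$\hat\theta=\sum_{i=1}^n\Big\{w_i^T\big(Y_i-u_i(\tilde\beta_i)\big)+\bar w_i(\tilde\beta_i)\Big\}.\tag{2.4}$$

Taking $\tilde\beta_i=0$ gives back the simple estimate.

### 2.3 Locally Weighted Polynomials

The second estimate needs only a working stationary covariance function $\Gamma$ for the covariates. Write $X(t)=(X^0,X^1(t))$, where $X^0$ is time independent and may contain an intercept, and $X^1(t)\in R^{k_1}$. For $0<h\le1$, let

$$W=[t_0-h,t_0+h]\cap[0,1],\qquad \tau_{ij}=(t_{ij}-t_0)/h .$$

Fix a degree $q$, and keep only the $z_i$ visits of subject $i$ that fall in $W$. On these visits define:

- $\Gamma_i=(\Gamma(t_{ij}-t_{ij'}))_{j,j'}$ and $D_i=\operatorname{diag}(\tau_{ij})$;
- $Z_i$, the matrix with rows $X_{ij}^{1T}\otimes(1,\tau_{ij},\dots,\tau_{ij}^q)$;
- $\Pi_i$, the projection onto the orthogonal complement of the polynomials of degree at most $q$.

With $+$ denoting the Moore–Penrose inverse, put

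$$S_i=\Pi_i\Big(\sum_{r=0}^qD_i^r\Gamma_iD_i^r\Big)\Pi_i,\qquad \Omega_i=\frac{\operatorname{tr}S_i^{1/2}}{z_i}\,(S_i^+)^{1/2},$$

$$\hat b=\Big(\sum_iZ_i^T\Omega_iZ_i\Big)^{-1}\sum_iZ_i^T\Omega_iY_i .\tag{2.5}$$

Subjects with $z_i=0$ are omitted, and $\hat b=0$ if the inverse does not exist. For a time-varying covariate $X_l$, let $\hat\beta_l(t_0)$ be the entry of $\hat b$ that corresponds to $X_l\tau^0$, truncated to $[-M,M]$. Here $M$ is a bound for $|\beta|$.

*Remark 2.1.* The estimate (2.5) is generalized least squares in which the working covariance of the errors is the square root of a covariance of the covariates. No error covariance is estimated.

## 3 An Application to Three Types of Covariates

Let $\mathcal H(\alpha,L)$ be the class of functions with $q=\lceil\alpha\rceil-1$ derivatives and $|g^{(q)}(t)-g^{(q)}(t')|\le L|t-t'|^{\alpha-q}$.

*A constant covariate.* Let $k=0$ and $X\equiv1$. Then $K_i(g)$ has rank one and $\Phi(K_i(g))=\max_jg(t_{ij})^2$. Take $\alpha\le1$ and let $\mathcal F$ consist of the functions in $\mathcal H(\alpha,L)$ that are bounded by $M$. Among those with $g(t_0)=y\ge0$, the smallest in absolute value is $(y-L|t-t_0|^\alpha)_+$. For $\theta(\beta)=\beta(t_0)$ it follows that

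$$\rho=\max_{0\le y\le M}\frac{y^2}{1+\sigma^{-2}\sum_i(y-Ld_i^\alpha)_+^2},\qquad d_i=\min_j|t_{ij}-t_0| .\tag{3.1}$$

Only the nearest visit of each subject matters.

*Uncorrelated covariates.* If $K_i(g)$ is diagonal, then $\Phi(K_i(g))=\operatorname{tr}K_i(g)$ by the Cauchy–Schwarz inequality. Every visit then counts in full.

*Stationary covariates.* Between these extremes lie the covariance functions

$$\Gamma(t)=\nu_0+\nu_11_{\{t=0\}}+\int_0^\infty\cos(\omega t)\,s(\omega)\,d\omega,\qquad\Gamma(0)=1,\tag{3.2}$$

where $\nu_0,\nu_1\ge0$ and $s\ge0$ is nonincreasing. The three terms represent a time independent part, a white noise part and a continuous part. The value of $m$ measurements will turn out to be governed by

$$Q(m)=\Big(\int_0^ms^{1/2}\Big)^2+m\Big(\nu_1+\int_m^\infty s\Big).\tag{3.3}$$

The Cauchy–Schwarz inequality gives $Q(m)\le m$. If $\nu_1>0$, then $Q(m)\asymp m$. If $\nu_1=0$ and $s(\omega)\asymp(1+\omega)^{-1-2H}$, as for the Matérn family, then for $m\ge1$

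$$Q(m)\asymp\begin{cases}m^{1-2H},&0<H<1/2,\\ \log^2(1+m),&H=1/2,\\ 1,&H>1/2.\end{cases}\tag{3.4}$$

The Ornstein–Uhlenbeck process has $H=1/2$.

## 4 Minimax Risks

### 4.1 Assumptions and Mean Squared Errors

For fixed visit times we assume the following.

**A1.** *The pairs $(x_i,\epsilon_i)$ are independent, and $\epsilon_i$ is independent of $x_i$. The errors have mean zero and variances at most $\sigma^2$.*

**A2.** *$E|X_{ij}|^2\le B^2$. For every square matrix $A$, with $x_i'$ an independent copy of $x_i$,*

$$\operatorname{Var}(x_i^TAx_i)\le\kappa\,E(x_i^TAx_i')^2 .$$

**A3.** *$\mathcal F$ is convex, $\mathcal F=-\mathcal F$, and $|g(t)|\le M$ for all $g\in\mathcal F$ and all $t$.*

Assumption A3 allows each coefficient its own smoothness.

Assumption A2 is a fourth moment condition. It holds with $\kappa=0$ for nonrandom covariates, and with $\kappa=2$ for Gaussian covariates with any mean and covariance. More generally, let $x_i$ be a linear image of $y=(1,v,\xi_1,\xi_2,\dots)$, where the vector $v$ and the scalars $\xi_r$ are independent and standardized. Then $E(y^TAy')^2$ is the squared Frobenius norm of $A$. Expanding $\operatorname{Var}(y^TAy)$ gives A2, with $\kappa$ depending only on $E|v|^4$ and $\sup_rE\xi_r^4$. This covers baseline covariates, including binary ones, together with linear processes.

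With the law of the covariates held fixed, the minimax risk is

$$\mathcal R=\inf_{\check\theta}\ \sup E\big(\check\theta-\theta(\beta)\big)^2 .$$

The infimum is over all estimates. The supremum is over $\beta\in\mathcal F$ and all error laws that satisfy A1. The pilot estimates in (2.4) have *accuracy* $\eta$ if $E|\tilde\beta_i(t_{ij})-\beta(t_{ij})|^2\le\eta^2$ for all $i,j$, uniformly over the same set. The zero pilot has accuracy $M$.

For the explicit rates we use random visit times, and the risk includes the expectation over these times.

**A4.** *The $t_{ij}$ are i.i.d. with a density $f$ on $[0,1]$, where $0<f_-\le f\le f_+$. Also $X_{ij}=X_i(t_{ij})$, where the $X_i$ are i.i.d. copies of a process $X$. The times, the covariate processes and the error processes are mutually independent, and A1 and A2 hold at every set of times.*

In the next two conditions, $\Gamma$ has the form (3.2) and $c_0>0$. The inequalities must hold for all finite sets of distinct times $t_j$, all vectors $b_j$ and all scalars $y_j$. We abbreviate $\Gamma_{jj'}=\Gamma(t_j-t_{j'})$.

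**A5.** *For the index $l$ of interest,*

$$E\Big(\sum_jb_j^TX(t_j)\Big)^2\ge c_0\sum_{j,j'}b_{jl}b_{j'l}\Gamma_{jj'},\qquad \operatorname{Var}\Big(\sum_jy_jX_l(t_j)\Big)\le c_0^{-1}\sum_{j,j'}y_jy_{j'}\Gamma_{jj'} .$$

**A6.** *$X=(X^0,X^1(t))$ as in Section 2.3, $X_l$ is a component of $X^1$, and*

$$c_0\sum_{j,j'}b_j^Tb_{j'}\Gamma_{jj'}\le E\Big(\sum_jb_j^TX^1(t_j)\Big)^2\le c_0^{-1}\sum_{j,j'}b_j^Tb_{j'}\Gamma_{jj'} .$$

Assumption A5 says that $X_l$ is as rough as $\Gamma$ and that the other covariates cannot reproduce it. For an example, let $X^1$ be a bounded mean function plus an invertible linear mixture of independent Gaussian processes with covariance $\Gamma$. Let $X^0$ be independent of $X^1$, with finite fourth moments. Then A2 holds, and A5 holds for every component of $X^1$. Assumption A6 also holds if the mean is zero, or if the mean is infinitely differentiable and $s$ is as in (3.4).

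### 4.2 Risk Representations

**THEOREM 1.** *Suppose that A1–A3 hold and that the pilot estimates have accuracy $\eta$. Put $\Delta=\kappa^{1/2}B\eta/\sigma$. For every $n\ge1$ and every fixed schedule of visits,*

$$\max\big\{\pi^{-2},\ 0.8\,(1-12\Delta^{1/2})\big\}\,\rho\ \le\ \mathcal R\ \le\ \sup E\big(\hat\theta-\theta(\beta)\big)^2\ \le\ (1+\sqrt2\,\Delta)^2\rho .\tag{4.1}$$

*In particular, taking $\eta=M$ shows that $\mathcal R\asymp\rho$, with constants that depend only on $\kappa B^2M^2/\sigma^2$.*

**COROLLARY 1.** *Let A1–A3 hold with $\sigma$, $B$, $\kappa$ and $\mathcal F$ fixed, and let $\mathcal F$ be equicontinuous. Suppose that $EX_{i1}X_{i1}^T\succeq cI$ for a fixed $c>0$. Suppose also that, for every interval of positive length in $[0,1]$, the number of subjects with $t_{i1}$ in that interval tends to infinity. Then*

$$(0.8-o(1))\rho\le\mathcal R\le(1+o(1))\rho,$$

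*and $\hat\theta$ attains the upper bound for suitable pilots. No condition on the $n_i$ is needed.*

*Remark 4.1.* The visits need not be labeled in time order, so $t_{i1}$ may be any one visit of subject $i$. For nonrandom covariates $\Delta=0$, so $0.8\rho\le\mathcal R\le\rho$ in finite samples. This applies to (3.1).

*Remark 4.2.* The lower bound in (4.1) uses Gaussian errors. If all $N$ visit times are distinct, it remains valid when the $\epsilon_i$ must be i.i.d. copies of one process. To see this, give a single Gaussian process the required covariance on each subject's set of times, and interpolate linearly.

To state the rates, put

$$N_0(h)=\sum_i\min(n_ih,1),\qquad Q_+=\sum_iQ(n_i),\qquad r_0=\inf_{0<h\le1}\Big\{h^{2\alpha}+\frac1{N_0(h)}\Big\}.$$

When $n_i=m$, we have $r_0\asymp n^{-1}+(nm)^{-2\alpha/(2\alpha+1)}$, which is the classical rate. From here on, the constants $c$ and $C$, and those in $\lesssim$ and $\asymp$, depend only on $\alpha,L,M,\sigma,B,\kappa,c_0,f_\pm$ and $k$.

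**THEOREM 2.** *Suppose that A4 and A5 hold. Let $\mathcal F$ consist of all continuous $\beta$ with $|\beta(t)|\le M$ and $\beta_l\in\mathcal H(\alpha,L)$. For all $n,n_1,\dots,n_n\ge1$ and $t_0\in[0,1]$, the minimax risk for $\beta_l(t_0)$ satisfies*

$$\mathcal R\asymp\inf_{0<h\le1}\Big\{h^{2\alpha}+\frac1{N_0(h)+hQ_+}\Big\}\asymp\min\Big\{r_0,\ Q_+^{-2\alpha/(2\alpha+1)}\Big\}.\tag{4.2}$$

*The lower bound needs only the second inequality in A5. It holds even if the other coefficients are known to vanish and, when the $n_i$ are equal, even if the error processes are identically distributed.*

**COROLLARY 2.** *Under the assumptions of Theorem 2, with $\Gamma$ fixed, $\mathcal R\to0$ if and only if $n+Q_+\to\infty$. If $n$ stays bounded, this happens if and only if $\max_in_i\to\infty$ and either $\nu_1>0$ or $\int_0^\infty s^{1/2}=\infty$.*

*Remark 4.3.* Corollary 2 takes the place of the condition $\max_in_i/N\to0$, which forces $n\to\infty$. For example, one densely observed subject suffices for an Ornstein–Uhlenbeck covariate, with risk of order $(\log n_1)^{-4\alpha/(2\alpha+1)}$. For $n_i=m$ and $H<1/2$ in (3.4), there are three regimes:

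$$\mathcal R\asymp\begin{cases}(nm)^{-2\alpha/(2\alpha+1)},& m\le n^{1/(2\alpha)},\\ n^{-1},& n^{1/(2\alpha)}\le m\le n^{1/\{2\alpha(1-2H)\}},\\ (nm^{1-2H})^{-2\alpha/(2\alpha+1)},& m\ge n^{1/\{2\alpha(1-2H)\}}.\end{cases}$$

The upper bound in Theorem 2 uses the second moments of the covariates. When the second term of the minimum in (4.2) is the smaller one by a large enough factor, the order of the spectrum can suffice.

**THEOREM 3.** *Suppose that A4 and A6 hold, that $|\beta(t)|\le M$, and that every component of $\beta$ lies in $\mathcal H(\alpha,L)$. Take $q=\lceil\alpha\rceil-1$ in (2.5). There is a constant $C_1\ge1$ such that, whenever $hQ_+\ge C_1N_0(h)$,*

$$E\big(\hat\beta_l(t_0)-\beta_l(t_0)\big)^2\lesssim h^{2\alpha}+(hQ_+)^{-1}.\tag{4.3}$$

*If $r_0\ge(1+C_1)Q_+^{-2\alpha/(2\alpha+1)}$, then $h=Q_+^{-1/(2\alpha+1)}$ meets this condition, and the estimate attains the minimax rate.*

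## 5 Discussion

### 5.1 The Role of Independence

Rates faster than $1/n$ depend on the independence of errors and covariates in (1.1). A zero conditional mean is not enough. Under that weaker assumption one could take $\epsilon_i(t)=\xi_iX_{il}(t)$ with independent normal $\xi_i$. Subject $i$ would then reveal at most $\beta_l+\xi_i$, and the floor $1/n$ would return.

### 5.2 Conditions on the Covariates

The upper bound in Theorem 1 needs some condition such as A2. Let $n=1$, and let the covariate be white noise multiplied by one Bernoulli$(1/2)$ variable. For a bounded Hölder class, $\rho\to0$ as the visits become dense, yet with probability $1/2$ the data carry no information.

Assumption A2 is stronger than the finite fourth moments used by Hoover et al. (1996), and their estimate needs no knowledge of the covariate law. Our theorems therefore do not contain their expansion as a special case.

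### 5.3 Open Problems

We have not removed the factor 1.25 in Corollary 1, and we do not treat adaptation to unknown $\alpha$ or $\Gamma$. Our upper bounds hold for each error law, but the lower bounds concern the worst case. A particular error law may allow a smaller risk.

## 6 Proofs

We use the following published results.

**(F1)** (Sion, 1958.) Let a continuous function be convex in one argument and concave in the other, on convex sets of which one is compact. Then its infimum and supremum may be interchanged.

**(F2)** (The van Trees inequality with prior density $\cos^2(\pi\vartheta/2)$; Gill and Levit, 1995.) If a regular family indexed by $\vartheta\in[-1,1]$ has Fisher information at most $J$, every estimate of $\vartheta$ has maximum mean squared error at least $(\pi^2+J)^{-1}$.

**(F3)** (Donoho, Liu and MacGibbon, 1990.) For one $N(\vartheta,1/J)$ observation with $|\vartheta|\le1$, the minimax mean squared error is at least $0.8/(1+J)$. It equals the Bayes risk of a least favorable prior.

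**(F4)** (Montgomery and Vaughan, 1974.) If $|t_j-t_{j'}|\ge1/m$ for $j\ne j'$, then for every interval $U$ and all complex $y_j$,

$$\Big|\int_U\Big|\sum_jy_je^{\mathrm i\omega t_j}\Big|^2d\omega-|U|\sum_j|y_j|^2\Big|\le2\pi m\sum_j|y_j|^2 .$$

**LEMMA 1.** *Let $u$ be a square integrable random vector in $R^m$, and let $K=Euu^T$.*

*(a) We have*

$$\Phi(K)=\inf_{C\in\mathcal C,\ C\succ0}\operatorname{tr}(C^{-1}K)=\sup_w\{2Ew^Tu-V(w)\},$$

*where $w$ ranges over any linear space of square integrable vectors in $R^m$ that contains the linear images of $u$.*

*(b) $(Ew^Tu)^2\le V(w)\Phi(K)$, and $\Phi(Euu^T)^{1/2}$ is a seminorm in $u$.*

*(c) $\Phi$ is monotone in the nonnegative definite order. It does not increase when $K$ is replaced by a principal submatrix, or by $DKD$ with $D$ diagonal and $|D_{jj}|\le1$. Moreover, $\Phi(K)\ge\max_jK_{jj}$ and $\Phi(K)\ge(\operatorname{tr}K^{1/2})^2/m$.*

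PROOF: For diagonal $D\succeq0$,

$$\inf_{C\succ0}\{\operatorname{tr}(C^{-1}K)+\operatorname{tr}(DC)\}=2\|D^{1/2}K^{1/2}\|_* .$$

The left side is at least the right side because $\|D^{1/2}K^{1/2}\|_*^2\le\operatorname{tr}(DC)\operatorname{tr}(C^{-1}K)$. If $D,K\succ0$, equality is attained at $C=D^{-1/2}(D^{1/2}KD^{1/2})^{1/2}D^{-1/2}$. The general case follows by adding $\delta I$ to $D$ and $K$, which can only increase the left side, and letting $\delta\downarrow0$.

The constraints $C_{jj}\le1$ are strictly feasible, so Lagrange duality gives

$$\inf_{C\in\mathcal C,\ C\succ0}\operatorname{tr}(C^{-1}K)=\sup_D\{2\|D^{1/2}K^{1/2}\|_*-\operatorname{tr}D\}.$$

Writing $D=y\operatorname{diag}(\mu)$ and maximizing over $y\ge0$ yields $\Phi(K)$.

By (F1), the supremum in (a) equals $\inf_{C\in\mathcal C}\psi(C)$, where $\psi(C)=\sup_wE(2w^Tu-w^TCw)$. For $C\succ0$ we have $\psi(C)=\operatorname{tr}(C^{-1}K)$. Singular $C$ may be ignored, since $\psi((1-\delta)C+\delta I)\le\psi(C)/(1-\delta)$. This proves (a).

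Rescaling $w$ in (a) gives $\Phi(K)^{1/2}=\sup\{Ew^Tu:V(w)\le1\}$, which proves (b). Monotonicity in (c) follows from (a), and the other claims follow from (2.1). □

Let $w=Ax_i$, and let $r$ be a function, possibly random, that is independent of subject $i$. Given $r$, the quantity $w^Tu_i(r)$ is a quadratic form in $x_i$. Hence A2 gives

$$E\operatorname{Var}\{w^Tu_i(r)\mid r\}\le\kappa\,E\,w^T\{EK_i(r)\}w\le\kappa B^2\max_jE|r(t_{ij})|^2\;V(w).\tag{6.1}$$

The last step uses $\{K_i(r)\}_{jj}\le B^2|r(t_{ij})|^2$.

PROOF OF THEOREM 1:

*Step 1: the minimum of (2.3) is at most $\rho$.* Only the values of $g$ at $t_0$ and at the $t_{ij}$ matter. We therefore identify $\mathcal F$ with the closure of this set of values, which is compact, convex and symmetric. By Lemma 1(b), $I$ is continuous, so $\rho$ is unchanged.

Fix $y_0>\rho^{1/2}$. On the compact convex set $\{(y,\tilde g):0\le y\le y_0,\ \tilde g\in y\mathcal F\}$, consider

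$$\Psi(w;y,\tilde g)=2\theta(\tilde g)-2\sum_i\bar w_i(\tilde g)-y^2+\sigma^2\sum_iV(w_i).$$

This function is convex in $w$ and concave in $(y,\tilde g)$. For $\tilde g=yg$, Lemma 1(a) gives

$$\inf_w\Psi=2y\theta(g)-y^2\{1+I(g)\}\le\rho .$$

On the other hand,

$$\max_{y,\tilde g}\Psi=\chi(\operatorname{Bias}(w))+\sigma^2\sum_iV(w_i),\qquad\chi(b)=\max_{0\le y\le y_0}(2yb-y^2).$$

By (F1), the infimum of this expression over $w$ is at most $\rho$. It is attained, because the weights lie in a finite dimensional space and $V(w_i)\ge E|w_i|^2$.

Now $\chi(b)\ge y_0^2>\rho$ for $b\ge y_0$, while $\chi(b)=b^2$ for $b\le y_0$. So (2.3) is at most $\rho$ at this minimizer. The criterion (2.3) attains its own minimum for the same reason.

*Step 2: the upper bound.* With $r_i=\beta-\tilde\beta_i$,

$$\hat\theta-\theta(\beta)=\Big\{\sum_i\bar w_i(\beta)-\theta(\beta)+\sum_iw_i^T\epsilon_i\Big\}+U_1+U_2 ,$$

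where $U_1$ and $U_2$ are the sums of $w_i^Tu_i(r_i)-\bar w_i(r_i)$ over the two groups. By A1 and Step 1, the term in braces has second moment at most $\rho$.

Given the data of the other group, the summands within a group are independent and centered. Thus (6.1) gives

$$EU_1^2+EU_2^2\le\kappa B^2\eta^2\sum_iV(w_i)\le\Delta^2\rho .$$

Minkowski's inequality now yields the upper bound in (4.1).

*Step 3: the first lower bound.* Fix $g\in\mathcal F$ and write $u_i=u_i(g)$, $K_i=K_i(g)$ and $I=I(g)$. Consider $\beta=\vartheta g$ with $|\vartheta|\le1$, and errors $\epsilon_i\sim N(0,\sigma^2C_i)$ with $C_i\in\mathcal C$ and $C_i\succ0$.

Given the covariates, the experiment is equivalent to observing one $N(\vartheta,1/J)$ variable, where

$$J=\sigma^{-2}\sum_iu_i^TC_i^{-1}u_i .$$

The Fisher information is $EJ=\sigma^{-2}\sum_i\operatorname{tr}(C_i^{-1}K_i)$, and by Lemma 1(a) it can be made arbitrarily close to $I$. Hence (F2) gives $\mathcal R\ge\theta(g)^2/(\pi^2+I)$. Maximizing over $g$ gives $\mathcal R\ge\rho/\pi^2$.

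*Step 4: the second lower bound.* We may assume that $\eta>0$ and $12\Delta^{1/2}<1$. Apply the argument of Step 3 to the pilot estimate of $\beta(t_{ij})$, in the direction of $g(t_{ij})$. This gives $|g(t_{ij})|^2\le\eta^2(\pi^2+I)$. The diagonal entries of every $K_i$ are therefore at most

$$b^2=\pi^2B^2\eta^2(1+I).$$

Take $\delta\in(\Delta^{1/2},1/12)$ and $\delta'>0$. Choose positive definite $C_i^0\in\mathcal C$ with $\sigma^{-2}\sum_i\operatorname{tr}\{(C_i^0)^{-1}K_i\}\le I+\delta'$, and use

$$C_i=(1-\delta)C_i^0+\delta K_i/b^2\in\mathcal C .$$

Then $1+EJ\le\bar J$, where $\bar J=(1+I+\delta')/(1-\delta)$. Since $K_i\preceq(b^2/\delta)C_i$, assumption A2 gives

$$\operatorname{Var}J\le\frac\kappa{\sigma^4}\sum_i\operatorname{tr}\{(C_i^{-1}K_i)^2\}\le\frac{\kappa b^2}{\delta\sigma^2}EJ\le\frac{\pi^2\Delta^2\bar J^2}{\delta}.$$

Put $J_0=(1+\delta)\bar J-1$. By Chebyshev's inequality, $P(J>J_0)\le\pi^2\Delta^2/\delta^3\le\pi^2\delta$.

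Give $\vartheta$ the prior that is least favorable at information $J_0$. Its Bayes risk is nonincreasing in $J$, so (F3) gives

$$\mathcal R\ge\theta(g)^2(1-\pi^2\delta)\frac{0.8}{(1+\delta)\bar J}\ge0.8(1-12\delta)\frac{\theta(g)^2}{1+I+\delta'} .$$

Let $\delta'\downarrow0$ and $\delta\downarrow\Delta^{1/2}$, and maximize over $g$. □

PROOF OF COROLLARY 1: Order the subjects by $t_{i1}$ and assign them alternately to the two groups. The vector $(EX_{i1}X_{i1}^T)^{-1}X_{i1}Y_{i1}$ has mean $\beta(t_{i1})$. Its variance is uniformly bounded, because A2 implies $E|X_{i1}|^4\le(1+\kappa)B^4$.

Estimate $\beta(t)$ by averaging these vectors over the $m$ subjects of a group whose $t_{i1}$ are nearest to $t$. For fixed $m$, these times approach $t$ uniformly in $t$. By equicontinuity, $\eta^2\le o(1)+O(1/m)$. Letting $m\to\infty$ slowly gives $\Delta\to0$, and (4.1) applies. □

The next two lemmas bound $\Phi$ for stationary covariances. For distinct times $t_1,\dots,t_z$, write $\boldsymbol\Gamma=(\Gamma(t_j-t_{j'}))$.

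**LEMMA 2.** *If the times are at mutual distance at least $1/m$, then*

$$\operatorname{tr}\boldsymbol\Gamma^{1/2}\ge c\,z\,\{Q(m)/m\}^{1/2}$$

*for an absolute constant $c>0$.*

PROOF: For $y\in\mathbb C^z$, let $\hat y(\omega)=\sum_jy_je^{\mathrm i\omega t_j}$. Define two operators from $\mathbb C^z$ to $L^2(R)$ by

$$\mathsf Sy=\{s(|\omega|)/2\}^{1/2}\hat y,\qquad \mathsf Oy=1_{\{|\omega|\le m\}}\hat y .$$

Then $\mathsf S^*\mathsf S\preceq\boldsymbol\Gamma$, and (F4) gives $\|\mathsf O\|^2\le(2+2\pi)m$. Therefore

$$\operatorname{tr}\boldsymbol\Gamma^{1/2}\ge\|\mathsf S\|_*\ge\frac{\operatorname{tr}(\mathsf O^*\mathsf S)}{\|\mathsf O\|}\ge\frac{z}{\{(1+\pi)m\}^{1/2}}\int_0^ms^{1/2}.\tag{6.2}$$

Next apply (F4) on each interval $[4\pi m(r-1),4\pi mr]$, $r\ge1$. For real $y$, the monotonicity of $s$ gives

$$y^T\boldsymbol\Gamma y\ge|y|^2\Big\{\nu_1+2\pi m\sum_{r\ge1}s(4\pi mr)\Big\}\ge|y|^2\Big\{\nu_1+\frac12\int_{4\pi m}^\infty s\Big\}.$$

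Hence $\operatorname{tr}\boldsymbol\Gamma^{1/2}\ge z(\nu_1+\frac12\int_{4\pi m}^\infty s)^{1/2}$. The remaining part of $Q(m)/m$ satisfies

$$\int_m^{4\pi m}s\le4\pi m\,s(m)\le\frac{4\pi}m\Big(\int_0^ms^{1/2}\Big)^2,$$

so it is controlled by (6.2). □

**LEMMA 3.** *Let $m\ge1$, and let $\bar x$ be a function on $W$ with $|\bar x|\le1$. There is a centered Gaussian process $\zeta$ on $W$, with variance at most one, that has the following property. At any $z$ distinct times in $W$, its covariance matrix $C_\zeta$ is positive definite and*

$$\operatorname{tr}\{C_\zeta^{-1}(\boldsymbol\Gamma+\bar x\bar x^T)\}\le\psi_m(z):=C\begin{cases}z,&mh\le1,\\ 1+hQ(m)+zQ(m)/m,&mh>1.\end{cases}$$

PROOF: If $mh\le1$, take $\zeta$ to be white noise, meaning independent standard normal errors at the visits.

Let $mh>1$. Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ comprises $\nu_0$ and the frequency bands $[r/h,(r+1)/h)$ for $0\le r<\lceil mh\rceil$. Then $\Gamma''(0)\le Q(m)/m$.

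Let $p_r$ be the integral of $s$ over band $r$. We have $p_0\le1$, and $p_r\le s(r/h)/h$ for $r\ge1$. By the monotonicity of $s$,

$$\sum_rp_r^{1/2}\le1+h^{1/2}\int_0^ms^{1/2}\le1+\{hQ(m)\}^{1/2}.$$

Let $B_1$ and $B_2$ be independent Brownian motions, and let $\gamma$ be an independent standard normal variable. The following process has second moment function $\Gamma'+\bar x\bar x^T$:

$$y(t)=\bar x(t)+\nu_0^{1/2}\gamma+\sum_r\int_{\text{band }r}s(\omega)^{1/2}\{\cos\omega(t-t_0)\,dB_1(\omega)+\sin\omega(t-t_0)\,dB_2(\omega)\}.$$

Put $\tau=(t-t_0)/h\in[-1,1]$. On band $r$ we have $0\le\omega h-r\le1$ and

$$e^{\mathrm i\omega(t-t_0)}=\sum_{j\ge0}e^{\mathrm ir\tau}(\mathrm i\tau)^j\,\frac{(\omega h-r)^j}{j!}.$$

Taking real and imaginary parts gives $y=\sum_v\xi_v\varphi_v$. Here the $\varphi_v$ are nonrandom functions with $|\varphi_v|\le1$ on $W$, and the random coefficients $\xi_v$ satisfy

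$$S:=\sum_v\|\xi_v\|_2\le2+2e\sum_rp_r^{1/2}\lesssim1+\{hQ(m)\}^{1/2}.$$

Discard the terms with $\xi_v=0$, and put $c_v=\|\xi_v\|_2/S$. Define

$$\zeta=2^{-1/2}\Big(\sum_vc_v^{1/2}\gamma_v\varphi_v+\zeta_0\Big),$$

where the $\gamma_v$ are independent standard normal variables and $\zeta_0$ is independent white noise. The variance of $\zeta$ is at most one.

Now regard $y$ and the $\varphi_v$ as vectors of values at the $z$ times. For every vector $w$, the Cauchy–Schwarz inequality gives

$$(w^Ty)^2\le\Big(\sum_v\xi_v^2/c_v\Big)\sum_vc_v(w^T\varphi_v)^2\le2\Big(\sum_v\xi_v^2/c_v\Big)\,w^TC_\zeta w .$$

Hence $E\,y^TC_\zeta^{-1}y\le2S^2$. Finally, $C_\zeta\succeq I/2$, so $\Gamma''$ contributes at most $2z\Gamma''(0)$ to the trace. □

We next record three facts that are used in both remaining theorems. Put $N(h)=N_0(h)+hQ_+$ and $v_i=Q(n_i)/n_i\le1$.

*Visits in the window.* The length of $W$ is between $h$ and $2h$. The count $z_i$ is binomial with mean at most $2f_+n_ih$. Therefore

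$$E\sum_i\psi_{n_i}(z_i)\lesssim N(h),\qquad\operatorname{Var}\sum_i\psi_{n_i}(z_i)\lesssim N(h).\tag{6.3}$$

*Polynomials.* Divide $W$ into $\bar d=4q^2+1$ equal intervals $W_d$. For a polynomial $P$ of degree at most $q$, Markov's inequality states that $\max_W|P'|\le2q^2\max_W|P|/|W|$. Consequently,

$$\min_{W_d}|P|\ge\tfrac12\max_W|P|\quad\text{for some }d.\tag{6.4}$$

*Separated visits.* If $n_ih\ge\bar d$, cut $W_d$ into cells of length $1/n_i$, discard any remainder, and keep the odd-numbered cells. Let $z_{id}$ be the number of kept cells that contain a visit of subject $i$. If $n_ih<\bar d$, put $z_{id}=0$. Choosing one visit from each occupied cell gives $z_{id}$ times to which Lemma 2 applies with $m=n_i$.

When $n_ih\ge\bar d$, there are at least $n_ih/(4\bar d)$ kept cells. Each is occupied with probability at least $1-e^{-f_-}$, and the occupancy indicators are negatively correlated. Hence

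$$Ez_{id}\gtrsim n_ih\,1_{\{n_ih\ge\bar d\}},\qquad\operatorname{Var}z_{id}\le Ez_{id}.\tag{6.5}$$

For the other subjects we use the bound

$$hQ(n_i)\le n_ih\le\bar d\min(n_ih,1)\qquad\text{if }n_ih<\bar d.\tag{6.6}$$

PROOF OF THEOREM 2: The second equivalence in (4.2) follows from $(x+y)^{-1}\asymp\min(x^{-1},y^{-1})$ and $r_0\le2$.

The function $h^{2\alpha}N(h)$ increases continuously from zero to $N(1)\ge1$. Choose $h$ with $h^{2\alpha}N(h)=1$. By monotonicity, the infimum in (4.2) lies between $h^{2\alpha}$ and $2h^{2\alpha}$. It therefore suffices to show that $\mathcal R\asymp h^{2\alpha}$.

*Upper bound.* Apply Theorem 1 conditionally on the times, with zero pilots. Among the minimizers of (2.3), take the one whose matrices $A_i$ have least Frobenius norm, so that the estimate is measurable. We must show that $E\rho\lesssim h^{2\alpha}$.

Let $g\in\mathcal F$ satisfy $|g_l(t_0)|\ge4Lh^\alpha$. On $W$, the function $g_l$ differs from its Taylor polynomial at $t_0$ by at most $Lh^\alpha$. By (6.4), $|g_l|\ge|g_l(t_0)|/4$ on some $W_d$.

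Assumption A5 gives

$$K_i(g)\succeq c_0\big(g_l(t_{ij})g_l(t_{ij'})\Gamma(t_{ij}-t_{ij'})\big)_{j,j'} .$$

By Lemmas 1(c) and 2, it follows that

$$I(g)\gtrsim g_l(t_0)^2\,\Xi_d,\qquad \Xi_d=\sum_i\big(1_{\{\text{subject }i\text{ has a visit in }W_d\}}+v_iz_{id}\big).$$

Thus $\rho\lesssim h^{2\alpha}+1/\min_d\Xi_d$. We also always have $\rho\le M^2$.

Subject $i$ has a visit in $W_d$ with probability at least $c\min(n_ih,1)$. Together with (6.5) and (6.6), this gives $E\Xi_d\gtrsim N(h)$ and $\operatorname{Var}\Xi_d\le2E\Xi_d$. By Chebyshev's inequality,

$$P\{\min_d\Xi_d<cN(h)\}\lesssim1/N(h).$$

Hence $E\rho\lesssim h^{2\alpha}+1/N(h)=2h^{2\alpha}$.

*Lower bound.* Let $\varphi$ be infinitely differentiable and supported in $[-1,1]$, with $0\le\varphi\le1$ and $\varphi(0)=1$. Put $\varphi_h(t)=\varphi((t-t_0)/h)$. Let $\beta_l=\vartheta c_1h^\alpha\varphi_h$ with $|\vartheta|\le1$, and set the other coefficients to zero. For a small constant $c_1$, all these functions belong to $\mathcal F$.

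Take $\epsilon_i=\sigma\varphi_h\zeta_i$, where the $\zeta_i$ are independent processes given by Lemma 3 with $m=n_i$ and $\bar x=EX_l/B$. These errors are independent of the times and the covariates. They are identically distributed if the $n_i$ are equal.

The data are a function of the times, the covariates and the variables

$$\vartheta c_1h^\alpha X_{il}(t_{ij})+\sigma\zeta_i(t_{ij}),\qquad t_{ij}\in W .$$

By the second inequality in A5, the second moment matrix of $X_l$ at these times is at most $c_0^{-1}\boldsymbol\Gamma+B^2\bar x\bar x^T$. By Lemma 3 and (6.3), the Fisher information in this larger experiment is at most $Ch^{2\alpha}N(h)=C$. Then (F2) gives $\mathcal R\ge c_1^2h^{2\alpha}/(\pi^2+C)$. □

PROOF OF COROLLARY 2: Since $nh\le N_0(h)\le n$, we have $r_0\to0$ exactly when $n\to\infty$. With (4.2), this proves the first claim.

We always have $Q(m)\le m$. If $\nu_1>0$ or $\int s^{1/2}=\infty$, then $Q(m)\to\infty$. Otherwise $Q$ is bounded, because

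$$m\int_m^\infty s\le m\,s(m)^{1/2}\int_m^\infty s^{1/2}\le\Big(\int_0^\infty s^{1/2}\Big)^2 .$$

This proves the second claim. □

PROOF OF THEOREM 3: Put $\mathcal N=hQ_+$, so that $N(h)\le2\mathcal N$. Because of the truncation, we may assume that $\mathcal N\ge1$. All vectors and matrices below refer to the visits in $W$, and $E_t$ denotes expectation given the times.

Let $\phi_i=\Phi(\Gamma_i)$ and $a_i=\operatorname{tr}S_i^{1/2}/z_i$. By Lemmas 1(a) and 3, $\phi_i\le\psi_{n_i}(z_i)$. So (6.3) gives

$$E\sum_i\phi_i\lesssim\mathcal N,\qquad E\Big(\sum_i\phi_i\Big)^2\lesssim\mathcal N^2.\tag{6.7}$$

Let $b^*$ hold the Taylor coefficients, in the variable $\tau$, of the coefficients of $X^1$. Let $r$ be the Taylor remainder of $\beta$, so that $|r|\lesssim h^\alpha$ on $W$. The matrix $\Omega_i$ annihilates polynomials, and so it removes the polynomial part of the effect of $X^0$. Hence, when $G=\sum_iZ_i^T\Omega_iZ_i$ is invertible,

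$$\hat b-b^*=G^{-1}U,\qquad U=\sum_iZ_i^T\Omega_i\{u_i(r)+\epsilon_i\}.$$

*Step 1: the weights.* A unit vector $b$ specifies $k_1$ polynomials $P_v$ in $\tau$. Let $D_{P}$ be the diagonal matrix of the values of a polynomial $P$ at the visits. By A6 and the Cauchy–Schwarz inequality,

$$c_0\sum_vD_{P_v}\Gamma_iD_{P_v}\preceq E_t(Z_ib)(Z_ib)^T\preceq c_0^{-1}\sum_vD_{P_v}\Gamma_iD_{P_v}\preceq c_0^{-1}\sum_{j=0}^qD_i^j\Gamma_iD_i^j.\tag{6.8}$$

So $w_i=\Omega_iZ_ib$ satisfies $E_tw_iw_i^T\preceq c_0^{-1}a_i^2I$. Also,

$$\operatorname{tr}S_i^{1/2}\le\sum_{j=0}^q\|\Pi_iD_i^j\Gamma_i^{1/2}\|_*\le(q+1)\operatorname{tr}\Gamma_i^{1/2}.$$

Conditionally on the times, Lemma 1(c) then gives

$$V(w_i)\le c_0^{-1}a_i^2z_i\lesssim(\operatorname{tr}\Gamma_i^{1/2})^2/z_i\le\phi_i.\tag{6.9}$$

*Step 2: the vector $U$.* By A6, the second moment matrix of a time-varying covariate has $\Phi\le\phi_i/c_0$. That of a time independent covariate has $\Phi\le B^2\le B^2\phi_i$ when $z_i\ge1$. Lemma 1(b) and (c) therefore give $\Phi(K_i(r))\lesssim h^{2\alpha}\phi_i$. With (6.9), this yields

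$$|E_tw_i^Tu_i(r)|\lesssim h^\alpha\phi_i .$$

By A1, (6.1) and (6.9), the conditional variance of $w_i^T\{u_i(r)+\epsilon_i\}$ is at most $C\phi_i$. Letting $b$ run over the coordinate vectors and using (6.7), we obtain

$$E|U|^2\lesssim\mathcal N+h^{2\alpha}\mathcal N^2.\tag{6.10}$$

Each entry of $G$ has the form $\sum_iw_i^Tu_i(g)$, with $g$ bounded on $W$. The same variance bound therefore gives

$$E\|G-E_tG\|^2\lesssim\mathcal N.\tag{6.11}$$

*Step 3: the matrix $E_tG$.* Given a unit vector $b$, let $P$ be the polynomial $P_v$ whose coefficients have the largest norm. The range of $\tau$ on $W$ is a subinterval of $[-1,1]$ of length at least one. Hence $c\le\max_W|P|\le C$, and by (6.4), $|P|\ge c/2$ on some $W_d$.

Put $F_i=\Pi_iD_P\Gamma_i^{1/2}$. By (6.8), $F_iF_i^T\preceq S_i$, so $F_i=S_i^{1/4}(S_i^+)^{1/4}F_i$. The Cauchy–Schwarz inequality gives

$$\|F_i\|_*^2\le\operatorname{tr}S_i^{1/2}\cdot\operatorname{tr}\{(S_i^+)^{1/2}F_iF_i^T\}.$$

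Combining this with the first inequality in (6.8), we find

$$E_t\,b^TZ_i^T\Omega_iZ_ib\ge c_0\|F_i\|_*^2/z_i .$$

The matrix $(I-\Pi_i)D_P\Gamma_i^{1/2}$ has rank at most $q+1$ and operator norm at most $Cz_i^{1/2}$. Keeping only the rows of the $z_{id}$ separated visits and applying Lemma 2 gives $\|D_P\Gamma_i^{1/2}\|_*\ge cz_{id}v_i^{1/2}$. Therefore $\|F_i\|_*^2\ge cv_iz_{id}^2-Cz_i$. Summing over subjects and applying the Cauchy–Schwarz inequality once more,

$$\lambda_{\min}(E_tG)\ge c\min_d\frac{(\sum_iv_iz_{id})^2}{\sum_iv_iz_i}-C\sum_i1_{\{z_i\ge1\}}.\tag{6.12}$$

Each of the three sums in (6.12) has variance at most its mean. By (6.5) and (6.6), if $C_1\ge2\bar d$, then

$$\mathcal N\lesssim E\sum_iv_iz_{id}\le E\sum_iv_iz_i\lesssim\mathcal N,\qquad E\sum_i1_{\{z_i\ge1\}}\lesssim N_0(h)\le\mathcal N/C_1 .$$

Fix $C_1$ large enough. By Chebyshev's inequality, the right side of (6.12) is then at least $c\mathcal N$, outside an event of probability at most $C/\mathcal N$. By (6.11), the same statement holds for $\lambda_{\min}(G)$, with other constants.

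*Step 4: conclusion.* On the event $\lambda_{\min}(G)\ge c\mathcal N$ we use (6.10), and on its complement we use the truncation. This gives

$$E\big(\hat\beta_l(t_0)-\beta_l(t_0)\big)^2\lesssim\mathcal N^{-2}(\mathcal N+h^{2\alpha}\mathcal N^2)+M^2/\mathcal N,$$

which is (4.3).

Finally, suppose that $r_0\ge(1+C_1)Q_+^{-2\alpha/(2\alpha+1)}$, and let $h=Q_+^{-1/(2\alpha+1)}$. Then $h\le1$, because $r_0\le2$, and $\mathcal N=h^{-2\alpha}$. If $N_0(h)>\mathcal N/C_1$, we would have $r_0<(1+C_1)h^{2\alpha}$, which is a contradiction. So (4.3) applies and gives the rate $Q_+^{-2\alpha/(2\alpha+1)}$. Assumption A6 implies the second inequality in A5, so the lower bound of Theorem 2 shows that this rate is minimax. □
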